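\documentclass[12pt]{amsart}
\usepackage[margin = 0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[A Short Proof of Fast Convergence]{A Short Proof of Fast Convergence for Weighted Least Squares Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sarantsev showed that, in a Gaussian variance mixture with observed variances, the maximum likelihood estimate of the mean can converge faster than the square root rate. His proof rests on the stable limit theorem and on Karamata's theory of regular variation. We give a one-page proof that uses neither. It needs only the definition of regular variation and the continuity theorem for Laplace transforms. We also correct an exponent in the stated limit law. For non-Gaussian noise, the same estimates improve the known tightness result to weak convergence.
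\end{abstract}

\maketitle

\section{Introduction}

\subsection{Classic results}
In a regular parametric model, the maximum likelihood estimate (MLE) based on $n$ observations has error of order $n^{-1/2}$. The familiar models with smaller error, such as the uniform law on $[0,\theta]$, have a support or an interior singularity that moves with the parameter.

Kozubowski, Sarantsev and Spiker \cite[Theorems 4.2, 4.3]{KSS} found faster rates in a model with fixed support: a Gaussian mixture whose Gamma mixing variable is observed. For the location parameter, Sarantsev \cite[Theorem 1]{Sar} extended this to mixing laws that vary regularly at zero. That theorem is the subject of this note.

\subsection{Our contribution}
We prove the theorem directly, in the following setting from \cite{Sar}.

\begin{assumption}\label{asmp:basic}
The random variables $W>0$ and $Z$ are independent, and have continuous positive densities on $(0,\infty)$ and $\mathbb R$, respectively. The variable $Z$ has mean zero and variance one.
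\end{assumption}

\begin{assumption}\label{asmp:iid}
We observe $(X_j,W_j)$ for $j=1,\ldots,n$, where $X_j=\mu+\sqrt{W_j}Z_j$, the pairs $(W_j,Z_j)$ are independent copies of $(W,Z)$, and $\mu\in\mathbb R$ is unknown.
\end{assumption}

\begin{assumption}\label{asmp:RV}
The function $G(u)=\mathbb P(W\le u)$ varies regularly at zero with index $\beta>0$. That is, $G(su)/G(u)\to s^\beta$ as $u\to0$, for each $s>0$.
\end{assumption}

Independence of $W$ and $Z$ is implicit in \cite{Sar}, where it enters through the joint density.

\subsection{Overview of the results}
Theorem~\ref{thm:main} is \cite[Theorem 1]{Sar}, with the same normalizing sequences and two changes. For $\beta<1$, the limit printed there as $U_\beta V$ must be replaced by $U_\beta^{-1/2}V$; see Remark~\ref{rmk:exponent}. For $\beta=1$, we do not need the hypothesis $\mathbb E[1/W]=\infty$.

Theorem~\ref{thm:general} is a by-product for non-Gaussian $Z$. It contains the tightness result \cite[Theorem 2]{Sar} and supplies the limit laws, which were left undetermined there.

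\subsection{Organization of the article}
Section 2 compares our argument with the known ones. Sections 3 and 4 state the results for Gaussian and general noise. Section 5 proves Theorem~\ref{thm:main}, and Section 6 proves Theorem~\ref{thm:general}.

\section{Discussion}

\subsection{Comparison with known proofs}
The whole difficulty is the asymptotic behavior of $S(n)=\sum_{j\le n}1/W_j$. In \cite{Sar}, it is read off from the general stable limit theorem \cite[Chapter 8, Section 8]{Borovkov}. For $\beta=1$, this means passing through an asymmetric Cauchy limit, and then using Karamata's theorem to see that the centering dominates the scale. See \cite{Berger} for the same deduction in the context of random walks.

The shortest alternative we know combines two textbook results on positive summands. For $\beta<1$, Feller \cite[XIII.5--6]{Feller} obtains the stable limit from Karamata's theorem on Laplace transforms; see also \cite[Corollary 8.1.7]{BGT}. For $\beta=1$, one can use the relative stability theorem of Khinchin and Feller \cite[Theorem 8.8.1]{BGT}: if $K(t)=\int_0^tG(1/u)\,\mathrm du$ varies slowly and $nK(c_n)\sim c_n\to\infty$, then $S(n)/c_n\to1$ in probability. This route takes three steps. One proves that theorem, verifies that $K$ varies slowly, and identifies the implicit sequence $c_n$ with the explicit normalization of \cite{Sar}.

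Our main simplification is for $\beta=1$, where Fatou's lemma and the two-sided bound~\eqref{eq:sandwich} replace all three steps. For $\beta<1$, we keep Feller's scheme, and replace Karamata's theorem by the elementary bound~\eqref{eq:dom}. We use no uniform convergence, representation, inversion, or Tauberian theorem for regularly varying functions.

\subsection{Earlier ideas}
The limit theorems for $S(n)$ are classical, and we claim only a shorter route to them. The reduction to $S(n)$ is the one in \cite{Sar}, and we prove it again in Lemma~\ref{lemma:repr}. The bound~\eqref{eq:dom} is a special case of Potter's inequality \cite[Theorem 1.5.6]{BGT}, and~\eqref{eq:Fatou} is the boundary case of Karamata's theorem \cite[Proposition 1.5.9a]{BGT}. We prove both, by doubling and by Fatou's lemma, which are old devices in this subject; see \cite[Section 0.4]{Resnick}. The use of a joint transform for a ratio of sums in Section 6 goes back at least to \cite{LMRS}. For related randomly weighted sums, see \cite{KM}.

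\section{The Gaussian Case}

\subsection{Computation of the estimate}
The weighted least squares (WLS) estimate is the minimizer of the quadratic function $m\mapsto\sum_j(X_j-m)^2/W_j$, namely
$$
\hat\mu_n=\frac1{S(n)}\sum_{j=1}^n\frac{X_j}{W_j},\qquad S(n):=\sum_{j=1}^n\frac1{W_j}.
$$
If $Z\sim\mathcal N(0,1)$, the log-likelihood is $-1/2$ times this function, plus terms free of $m$. In that case $\hat\mu_n$ is also the MLE.

\begin{lemma}\label{lemma:repr}
Under Assumptions~\ref{asmp:basic} and~\ref{asmp:iid}, the variable $V_n:=\sqrt{S(n)}\,(\hat\mu_n-\mu)$ has $\mathbb E[V_n^2]=1$. If $Z\sim\mathcal N(0,1)$, then $V_n$ is standard normal and independent of $S(n)$.
\end{lemma}

\begin{proof}
We have $V_n=\sum_j(W_jS(n))^{-1/2}Z_j$. Given $W_1,\ldots,W_n$, the coefficients are constants whose squares add up to one. So the conditional law of $V_n$ has second moment one. In the Gaussian case this law is $\mathcal N(0,1)$, whatever the values of the $W_j$.
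\end{proof}

\subsection{The main result}
The function $G$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,1)$. For $n\ge2$, define $B(n)$ and $A(n)$, as in \cite{Sar}, by
\begin{equation}\label{eq:AB}
G(1/B(n))=\frac1n,\qquad A(n)=n\int_0^{B(n)}G(1/u)\,\mathrm du.
\end{equation}
Note that $B(n)\to\infty$. For $\beta\in(0,1)$, let $U_\beta$ have the one-sided stable law
\begin{equation}\label{eq:U}
\mathbb E[e^{-\lambda U_\beta}]=\exp(-\Gamma(1-\beta)\lambda^\beta),\quad\lambda>0.
\end{equation}
Letting $\lambda\to\infty$ shows that $U_\beta>0$ almost surely. Let $V\sim\mathcal N(0,1)$ be independent of $U_\beta$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asmp:basic}--\ref{asmp:RV} hold and $Z\sim\mathcal N(0,1)$. As $n\to\infty$:

\textsc{(A)} If $\beta\in(0,1)$, then $\sqrt{B(n)}\,(\hat\mu_n-\mu)\stackrel{d}{\to}U_\beta^{-1/2}V$.

\textsc{(B)} If $\beta=1$, then $\sqrt{A(n)}\,(\hat\mu_n-\mu)\stackrel{d}{\to}V$.
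\end{theorem}

\begin{remark}\label{rmk:exponent}
The limit $U_\beta V$ in \cite[Theorem 1(A)]{Sar} is a misprint. Formulas (26) and (27) of that paper give $U_\beta^{-1/2}V$, and the exponent $-1/2$ also appears in \cite[Theorem 4.2]{KSS}. The two laws differ. Indeed, by~\eqref{eq:U},
$$
\mathbb E[U_\beta^{-1}]=\int_0^\infty\mathbb E[e^{-\lambda U_\beta}]\,\mathrm d\lambda<\infty,\qquad
\mathbb E[U_\beta]=\lim_{\lambda\to0}\frac{1-\mathbb E[e^{-\lambda U_\beta}]}{\lambda}=\infty.
$$
Thus $U_\beta^{-1/2}V$ has finite variance, while $U_\beta V$ is not integrable.
\end{remark}

\section{The General Case}

Now let $Z$ be any variable allowed by Assumption~\ref{asmp:basic}, and let $\varphi$ be its characteristic function. For $t\in\mathbb R$ and $\lambda>0$, put
$$
q_{t,\lambda}(x):=-\frac{\mathrm d}{\mathrm dx}\left[e^{-\lambda x}\varphi(t\sqrt x)\right],\quad x>0.
$$

\begin{theorem}\label{thm:general}
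Suppose that Assumptions~\ref{asmp:basic}--\ref{asmp:RV} hold. As $n\to\infty$:

\textsc{(A)} If $\beta\in(0,1)$, then $\sqrt{B(n)}\,(\hat\mu_n-\mu)\stackrel{d}{\to}T_\beta/U_\beta$, where the law of $(T_\beta,U_\beta)$ is given by
$$
\mathbb E\left[e^{\mathrm itT_\beta-\lambda U_\beta}\right]=\exp\left(-\int_0^\infty q_{t,\lambda}(x)\,x^{-\beta}\,\mathrm dx\right),\quad t\in\mathbb R,\ \lambda>0.
$$

\textsc{(B)} If $\beta=1$, then $\sqrt{A(n)}\,(\hat\mu_n-\mu)\stackrel{d}{\to}V$.

In particular, both sequences are tight.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Overview of the proof}
We shall show that
\begin{align}
S(n)/B(n)&\stackrel{d}{\to}U_\beta&&\text{if }\beta\in(0,1),\label{eq:main-A}\\
S(n)/A(n)&\stackrel{d}{\to}1&&\text{if }\beta=1.\label{eq:main-B}
\end{align}
By Lemma~\ref{lemma:repr}, $\hat\mu_n-\mu=V_n/\sqrt{S(n)}$ with $V_n\sim\mathcal N(0,1)$ independent of $S(n)$. Both limits above are positive, so the theorem then follows by applying the continuous map $(v,u)\mapsto v/\sqrt u$.

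We use the continuity theorem \cite[XIII.1]{Feller}: if $\xi_n,\xi\ge0$ and $\mathbb E[e^{-\lambda\xi_n}]\to\mathbb E[e^{-\lambda\xi}]$ for all $\lambda>0$, then $\xi_n\stackrel{d}{\to}\xi$. Consider the rescaled tail
$$
f_n(x):=n\,\mathbb P\left(\frac1{B(n)W}>x\right)=\frac{G(1/(xB(n)))}{G(1/B(n))},\quad x>0.
$$
It is decreasing, and $f_n(1)=1$. By Assumption~\ref{asmp:RV}, $f_n(x)\to x^{-\beta}$ for every $x>0$. From the identity $1-e^{-sy}=\int_0^yse^{-sx}\,\mathrm dx$, Fubini's theorem, and independence, we get for $s>0$:
\begin{equation}\label{eq:Laplace}
\mathbb E\left[e^{-sS(n)/B(n)}\right]=\left(1-\frac{\psi_n(s)}n\right)^n,\qquad
\psi_n(s):=\int_0^\infty se^{-sx}f_n(x)\,\mathrm dx.
\end{equation}

\subsection{Proof of~(\ref{eq:main-A})}
Fix $\gamma\in(\beta,1)$. By Assumption~\ref{asmp:RV}, there is $\delta\in(0,1)$ such that $G(2u)\le2^\gamma G(u)$ whenever $G(u)\le\delta$. The capped function $G_\delta:=\min(G,\delta)$ then satisfies $G_\delta(2u)\le2^\gamma G_\delta(u)$ for \emph{all} $u>0$. Since $\delta G\le G_\delta\le G$, iteration gives
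$$
\delta G(2^ku)\le2^{k\gamma}G(u),\quad u>0,\quad k=1,2,\ldots
$$
Taking $u=1/B(n)$, we get $f_n(2^{-k})\le2^{k\gamma}/\delta$. Now use monotonicity of $f_n$ on each interval $(2^{-k},2^{1-k}]$, and $f_n\le1$ on $[1,\infty)$:
\begin{equation}\label{eq:dom}
f_n(x)\le1+\delta^{-1}(2/x)^\gamma,\quad x>0,\quad n\ge2.
\end{equation}
As $\gamma<1$, dominated convergence applies. For each $\lambda>0$,
$$
\psi_n(\lambda)\to\int_0^\infty\lambda e^{-\lambda x}x^{-\beta}\,\mathrm dx=\Gamma(1-\beta)\lambda^\beta.
$$
By~\eqref{eq:Laplace} and~\eqref{eq:U}, this proves~\eqref{eq:main-A}.

\subsection{Proof of~(\ref{eq:main-B})}
Substitute $u=B(n)x$ in~\eqref{eq:AB}. Since $f_n(x)\to1/x$, Fatou's lemma gives
\begin{equation}\label{eq:Fatou}
a_n:=\frac{A(n)}{B(n)}=\int_0^1f_n(x)\,\mathrm dx\to\infty.
\end{equation}
Fix $\lambda>0$ and $M>1$, and put $s_n:=\lambda/a_n\to0$. Split the integral $\psi_n(s_n)$ at $1$ and $M$. The first piece lies between $\lambda e^{-s_n}$ and $\lambda$, because $s_n\int_0^1f_n(x)\,\mathrm dx=\lambda$. In the second piece $f_n\le1$, and in the third $f_n\le f_n(M)$. Hence
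\begin{equation}\label{eq:sandwich}
\lambda e^{-s_n}\le\psi_n(s_n)\le\lambda+Ms_n+f_n(M).
\end{equation}
As $n\to\infty$, the two bounds tend to $\lambda$ and $\lambda+1/M$. Since $M$ is arbitrary, $\psi_n(s_n)\to\lambda$. Now~\eqref{eq:Laplace} with $s=s_n$ gives $\mathbb E[e^{-\lambda S(n)/A(n)}]\to e^{-\lambda}$. This proves~\eqref{eq:main-B}, and with it Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:general}}

\subsection{Tightness}
The proofs of~\eqref{eq:main-A} and~\eqref{eq:main-B} do not involve $Z$. Let $r_n:=1$ in case (A) and $r_n:=a_n$ in case (B), so that $C(n):=r_nB(n)$ equals $B(n)$ or $A(n)$, respectively. Put
$$
\tau_n:=\sum_{j=1}^n\frac{Z_j}{\sqrt{C(n)W_j}},\qquad\sigma_n:=\frac{S(n)}{C(n)},\qquad\text{so that}\qquad
\sqrt{C(n)}\,(\hat\mu_n-\mu)=\frac{\tau_n}{\sigma_n}.
$$
The sequence $\sigma_n$ converges in law to a positive limit. Also, $\tau_n=V_n\sqrt{\sigma_n}$ with $\mathbb E[V_n^2]=1$, by Lemma~\ref{lemma:repr}. Therefore the pairs $(\tau_n,\sigma_n)$ are tight.

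\subsection{Identification of the limit}
Fix $t\in\mathbb R$ and $\lambda>0$, and write $q=q_{t,\lambda}$ and $\kappa=\lambda+t^2/2$. The moment conditions on $Z$ give $|\varphi'(v)|\le|v|$, and $\varphi'(v)/v\to-1$ as $v\to0$. Consequently, $|q(x)|\le\kappa e^{-\lambda x}$ and $q(0+)=\kappa$. Condition on the $W_j$ and use the identity $1-e^{-\lambda y}\varphi(t\sqrt y)=\int_0^yq(x)\,\mathrm dx$. As in~\eqref{eq:Laplace}, we obtain
$$
\mathbb E\left[e^{\mathrm it\tau_n-\lambda\sigma_n}\right]=\left(1-\frac{I_n}n\right)^n,\qquad I_n:=\int_0^\infty q(x)f_n(r_nx)\,\mathrm dx.
$$

In case (A), the bound~\eqref{eq:dom} and dominated convergence give $I_n\to\int_0^\infty q(x)x^{-\beta}\,\mathrm dx$.

In case (B), by~\eqref{eq:Fatou}, the function $x\mapsto f_n(a_nx)$ is a probability density on the shrinking interval $(0,1/a_n]$. The contribution of this interval to $I_n$ therefore tends to $q(0+)=\kappa$. Outside the interval, $f_n(a_nx)\le1$. Moreover, $f_n(a_nx)\to0$ for fixed $x>0$, since for every $M$ it is eventually at most $f_n(M)$, which tends to $1/M$. By dominated convergence, the rest of the integral tends to zero. Thus $I_n\to\lambda+t^2/2$.

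A law on $\mathbb R\times[0,\infty)$ is determined by its Fourier--Laplace transform. So the tight sequence $(\tau_n,\sigma_n)$ has only one limit point in law, namely $(T_\beta,U_\beta)$ in case (A) and $(V,1)$ in case (B). The second coordinate is almost surely positive, so the ratios $\tau_n/\sigma_n$ converge in law as claimed. \qed

\end{document}
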